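# Learning Low-Rank Polynomials under Product Distributions

Claude

*Autonomous unpublished manuscript*

## Abstract

A low-rank polynomial is a polynomial of degree $q$ in $r$ unknown linear forms of $x\in\mathbb R^d$. Chen and Meka showed that under Gaussian inputs it can be learned from nearly $d$ samples, in time whose exponent does not depend on $q$ or $r$. We solve their problem for unknown sub-gaussian product distributions. For any fixed marginal, the Boolean cube included, our algorithm runs in polynomial time and uses $O(d)$ samples, which is optimal in $d$. The sample size does not depend on the target accuracy, the polynomial may be degenerate, and the labels may carry arbitrary errors of small mean square. If the moment matrices of order $2q$ of the marginals are invertible, meaning that each coordinate takes more than $2q$ values, each bit of accuracy costs time $O(d^2\log d)$. Otherwise it costs $O(d^{q+1})$. For statistical query algorithms, no fixed exponent is possible in general when the coordinates take $o(q)$ values.

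## 1 Introduction

Low-rank polynomials are among the simplest regression models in which features have to be learned. The label of an instance $x\in\mathbb R^d$ is
$$y=f^*(x)+\xi,\qquad f^*(x)=p(Ux).\tag{1}$$
Here the matrix $U\in\mathbb R^{r\times d}$ and the polynomial $p$ of degree at most $q$ are both unknown, and $\xi$ is an error term. For $r=1$ and $p(t)=t^2$, Eq. (1) is phase retrieval. For $q=2$ it is low-rank quadratic regression. It also covers networks with polynomial activations whose first layer has width $r$. On the Boolean cube it contains every function of $\min(r,q)$ coordinates.

For fixed $r$ and $q$ the model has $O(d)$ parameters, while regression on all monomials needs about $d^q$ samples. Chen and Meka (2020) asked whether nearly $d$ samples suffice in time $O_{r,q}(d^c)$ with $c$ universal. They noted that on the Boolean cube this would give a fast algorithm for juntas, and proposed studying other natural distributions. They then solved the Gaussian case, using $d(\log d)^{O(q)}\log^2(1/\epsilon)$ samples up to a factor that depends on $r$, $q$ and a non-degeneracy parameter. The later treatments of Damian et al. (2025) and Diakonikolas et al. (2025) also assume Gaussian inputs.

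Much less is known for other inputs. Score function estimators need a known density and a non-vanishing low-order moment (Yang et al., 2017). Zweig et al. (2023) treat a single index when the input is spherically symmetric or has nearly Gaussian projections. Cornacchia et al. (2025) perturb the distribution by a random shift. Diakonikolas, Kane and Ma (2026) study multi-index models under log-concave inputs, with bounds polynomial in $d^k$ when moments of degree $k$ are used. Under product distributions, nearly linear sample bounds are known in degree two (Cai and Zhang, 2015; Chen et al., 2015; Lin et al., 2017). To our knowledge none was known for general polynomials, even for the uniform distribution on $[-1,1]^d$ or on $\{\pm1\}^d$.

In this work we separate two ways in which a polynomial can depend on its input. Dependence that is spread over many coordinates produces rare large labels, even when every coordinate is bounded. We find it by covering the samples with large labels by a few half-spaces. The remaining dependence is confined to a bounded number of coordinates, and we find these with covariance tests. When the coordinates take enough values, it suffices to test the squared label against one coordinate at a time.

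**Contribution.** We give a proper learner for Eq. (1) that uses $O(d)$ samples under unknown product distributions and converges linearly. Its time per iteration is $O(d^2\log d)$ when the marginals are moment invertible (Theorem 2) and $O(d^{q+1})$ in general (Theorem 3). For fixed $q$, the hidden factors are exponential in a polynomial of $r$ and the parameters of the marginals. The degree-two results above therefore remain better in their dependence on $r$.

Section 2 fixes notation and describes the obstacles. Section 3 presents the algorithm and the main theorems. Section 4 derives the theorems from six lemmas, which are proved in the appendix. Section 5 concludes.

## 2 Notation and Background

We observe $n$ independent copies of $(x,y)$ and write $\hat{\mathbb P}$, $\hat{\mathbb E}$, $\widehat{\mathrm{Cov}}$ for empirical quantities. The coordinates of $x$ are independent, with
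$$\mathbb Ex_i=0,\qquad \mathbb Ex_i^2=1,\qquad \mathbb E\exp(x_i^2/K^2)\le2 .$$
Their laws are unknown and may differ. The support of $x_i$ has $s_i\le\infty$ points. The error $\xi=y-f^*(x)$ may depend on $x$ in any way. We assume $q,d\ge2$.

We write $|\cdot|$ for the Euclidean norm, $\Pi_V$ for the orthogonal projection onto $V$, and $\mathbb R^H$ for the span of $\{e_i:i\in H\}$. The $L^k$ norm of a random variable is $\|\cdot\|_k$, and $\|\cdot\|=\|\cdot\|_2$. The number $u$ clipped to $[-b,b]$ is $[u]_b$.

The rank of a polynomial $g$ is the least dimension of a subspace $V$ with $g=g\circ\Pi_V$. The class $\mathcal P_r$ consists of the polynomials of degree at most $q$ and rank at most $r$. The coefficient norm is
$$\|g\|_c^2=\sum_{l=0}^q\|\nabla^lg(0)\|_F^2 .$$

Running time counts operations on real numbers. Finding the real roots of a univariate polynomial whose degree does not depend on $d$ counts as one operation.

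### 2.1 Learning without Rotation Invariance

Under Gaussian inputs, the matrix $\mathbb E[\psi(f^*(x))(xx^\top-I)]$ has its range inside the row space of $U$ for every $\psi$. Chen and Meka show that it is nonzero when $\psi$ selects large labels. Three things go wrong under product distributions.

First, the range can leave the row space. Already in degree two, the third and fourth moments contribute a diagonal term.

Second, the matrix can vanish for every $\psi$. Let $x_1=\sqrt2\cos\vartheta$ with $\vartheta$ uniform on the circle, and let $y=\cos3\vartheta$, a cubic in $x_1$. Then $\mathbb E[x\mid y]=0$ and $\mathbb E[xx^\top\mid y]=I$.

Third, a polynomial with huge coefficients can be small on the support, as multiples of $x_1^2-1$ are on the Boolean cube.

We state our assumptions through the moment matrix of order $k$ of a coordinate, $(\mathbb Ex_i^{a+a'})_{0\le a,a'\le k}$. It is invertible exactly when $s_i>k$.

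**Definition 1.** Let $0<\tau\le1$. The distribution is *$\tau$-regular* if, for each $i$, the moment matrix of order $\min(q,s_i-1)$ has least eigenvalue at least $\tau$. It is *$\tau$-moment invertible* if the same holds for the moment matrices of order $2q$.

Moment invertibility implies regularity. If all coordinates have the same law, then regularity always holds with some $\tau$ independent of $d$, and moment invertibility holds exactly when that law has more than $2q$ support points. Some parameter like $\tau$ is unavoidable: if a third atom has tiny mass, a quadratic that vanishes on the other two can have norm one and yet be zero on the whole sample.

The moment matrix of order two has determinant $\mathbb Ex_i^4-1-(\mathbb Ex_i^3)^2$. Lin et al. (2017) call a lower bound on this number the Moment Invertible Property and use it to cancel the diagonal term above. Our condition is its higher order version, and we borrow their name.

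**Constants.** The letter $c$ denotes absolute constants. The letter $C$ denotes numbers bounded by $(2Kr/\tau)^{O_q(1)}$ that do not depend on any tuning parameter of the algorithm. One tuning parameter is an inner accuracy $\epsilon_0$. We call a quantity *moderate* if it is at most $(2Kr/(\tau\epsilon_0))^{O_q(1)}$. We will take $\epsilon_0=1/C$, so moderate quantities depend neither on $d$ nor on the target accuracy.

## 3 The Peel–Screen–Fit Method

Algorithm 1 keeps a hypothesis $f_t\in\mathcal P_r$ and halves its error in each iteration. All iterations use the same sample. The tuning parameters $T,w,\omega,\zeta,\delta,b,n_0$ and the constants $h,\kappa$ depend only on $q,r,K,\tau$ and are fixed in the analysis.

---

**Algorithm 1** (Peel–Screen–Fit)

Set $f_0=0$ and $V_0=\{0\}$. For $t=0,1,\dots$, put $\sigma=2^{-t}$ and $z=(y-f_t(x))/\sigma$, and do the following.

1. **Peel.** Start with the event $E=\{|z|>T\}$. While $\hat{\mathbb P}(E)>2\omega$:
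   - use the power method to find a unit vector $v$ with $\hat{\mathbb E}[1_E(v\cdot x)^2]\ge6w^2\hat{\mathbb P}(E)$;
   - replace $E$ by $E\cap\{|v\cdot x|\le w\}$.

   Call the vectors found $v_1,v_2,\dots$

2. **Screen.** Let $H$ contain every $i$ such that $|v_{j,i}|>\zeta$ for some $j$, and every $i$ such that
$$\big|\widehat{\mathrm{Cov}}\big([z^2]_b,[x_i^a]_b\big)\big|>\delta/2\quad\text{for some }1\le a\le2q.\tag{2}$$

3. **Enlarge.** Write $W(H)=V_t+\mathrm{span}\{v_j\}+\mathbb R^H$. Repeat $h$ times: add to $H$ all $i$ with $|\Pi_{W(H)}e_i|^2>1/(4h)$.

4. **Fit.** Draw $n_0$ points from the sample with replacement. Among all $g=p(Ux)\in\mathcal P_r$ whose matrix $U$ has its rows in $W(H)$, find one with the fewest drawn points satisfying $|y-g(x)|>\sigma/8$. Repeat until $\hat{\mathbb P}(|y-g(x)|>\sigma/8)\le\kappa/4$. Set $f_{t+1}=g$, and let $V_{t+1}$ be the row space of $U$.

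---

The vectors $v_j$ need not be close to the relevant subspace. We only use the fact that few large labels survive in the intersection of their slabs. The space $W(H)$ has moderate dimension, so the nonconvex problem in Step 4 has a size independent of $d$.

Several ingredients have precedents. Spectral analysis of samples with large labels or residuals is due to Chen and Meka (2020) and Chen et al. (2021). Repeated removal along a top eigenvector is the outlier filter of Klivans et al. (2009) and Diakonikolas et al. (2016). Andoni et al. (2014) use correlations with the squared label to find the monomials of a sparse polynomial. Separating a few heavy coordinates from a spread-out remainder is familiar from the study of threshold functions (Servedio, 2007).

**Theorem 2.** *There is $\Lambda=\exp\big((2Kr/\tau)^{O_q(1)}\big)$ with the following property. Suppose the distribution of $x$ is $\tau$-moment invertible, $f^*\in\mathcal P_r$, $\|f^*\|\le1$, and*
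$$n\ge\Lambda\,(d+\log(1/\eta)).$$
*Then with probability at least $1-\eta$ over the sample, Algorithm 1 satisfies*
$$\|f_t-f^*\|\le2^{-t}\qquad\text{for every }t\text{ with }2^{-t}\ge\Lambda\|\xi\| .$$
*Each of these iterations takes expected time at most $\Lambda nd\log d$.*

Without noise, one sample of size $O(d)$ gives every accuracy $\epsilon$, in time $O(d^2\log d\,\log(1/\epsilon))$. Order $d$ samples are necessary already for linear functions. With noise, the error reaches a constant multiple of $\|\xi\|$. The coefficients converge as well, since Lemma 5 gives $\|f_t-f^*\|_c\le C2^{-t}$.

### 3.1 Distributions That Are Not Moment Invertible

Test (2) needs more than $2q$ support points. If $g$ has degree $q$ and $x_1$ is supported on $2q$ solutions of $g^2=1$, then the label $g(x_1)$ has a constant square.

For general marginals we replace one factor $z$ by a monomial. Let $\mathcal M_i$ be the set of products of at most $q-1$ factors, each of which is a coordinate other than $x_i$ or one of the forms $v_j\cdot x$. Repeated factors and the empty product are allowed. We replace (2) by
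$$\big|\widehat{\mathrm{Cov}}\big([zM]_b,[x_i^a]_b\big)\big|>\delta/2\quad\text{for some }1\le a\le q\text{ and }M\in\mathcal M_i.\tag{3}$$

**Theorem 3.** *With test (3), Theorem 2 holds for every $\tau$-regular distribution, except that each iteration takes expected time at most $\Lambda nd^q$.*

The sample size is thus linear in all cases, and only the running time depends on the number of support points. The classical parity argument (Kearns, 1998; Blum et al., 1994) shows that some such dependence is needed. Recall that a statistical query of tolerance $\varrho$ returns $\mathbb E\phi(x,y)$ up to $\pm\varrho$ for a chosen $\phi$ with $|\phi|\le1$.

**Proposition 4.** *Let each coordinate be uniform on $s\ge2$ points, let $k=\lfloor q/(s-1)\rfloor\ge1$, and let $\xi=0$. Suppose an algorithm makes $Q$ statistical queries of tolerance $\varrho$ and learns every $f^*\in\mathcal P_k$ with $\|f^*\|\le1$ to error less than $1/2$, with probability at least $2/3$. Then*
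$$Qs/\varrho^2+1\ge\tfrac23\tbinom dk .$$

So in this model no fixed exponent is possible when $s=o(q)$, while Theorem 2 gives exponent two when $s>2q$. On the Boolean cube with $r\ge q$, the bound is of order $d^q$, which is the number of statistics in test (3).

## 4 Theoretical Analysis

We first deal with the third obstacle of Section 2.1. After rewriting a low-rank polynomial in a bounded number of variables, its $L^2$ norm controls all of its coefficients. Let $L_ig=g-\mathbb E_ig$, where $\mathbb E_i$ averages over $x_i$. All lemmas assume $\tau$-regularity.

**Lemma 5 (Bounded representative).** *Let $\dim V\le2r$, and let $\mathcal V$ be the space of polynomials $f=f\circ\Pi_V$ of degree at most $q$. There are a set $Z\subseteq[d]$ with $|Z|\le C$ and a linear map $f\mapsto f^\flat$ on $\mathcal V$ with these properties.*

1. *$f^\flat$ has degree at most $q$ and depends only on the projection onto $V+\mathbb R^Z$. It equals $f$ at every point of $\mathbb R^d$ whose coordinates in $Z$ lie in their supports.*
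2. *$(\partial_if)^\flat=\partial_i(f^\flat)$ for $i\notin Z$.*
3. *$\|f^\flat\|_c\le C\|f\|$.*
4. *$\|\partial_i(f^\flat)\|_c\le C\|L_if\|$ for every $i$.*

*If every $s_i>q$, one can take $Z=\emptyset$ and $f^\flat=f$.*

Let $h\ge1$ be the bound on $|Z|$, let $R=2r+h$, and let $C_0\ge1$ be the constant in part 3. Parts 1 and 3 and Eq. (6) below give $\|g\|_8\le C\|g\|$ on $\mathcal P_{2r}$. By the Paley–Zygmund inequality there is $\kappa=1/C\le1$ such that
$$\mathbb P\big(|g(x)|\ge\|g\|/2\big)\ge\kappa\qquad\text{for all }g\in\mathcal P_{2r}.\tag{4}$$
As in the small-ball method of Mendelson (2015), we use (4) to turn bounds in probability into bounds in $L^2$.

The next lemma allows the sample to be reused.

**Lemma 6 (Uniform convergence).** *Let $m$ be moderate and $0<\nu\le1$. Suppose $n\nu^2/(d+\log(1/\eta))$ exceeds a suitable moderate number. With probability at least $1-\eta$, the following hold for all $z=(y-g(x))/\sigma$ with $g\in\mathcal P_r$ and $\sigma>0$.*

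1. *For every event $E=\{|z|>T,\ |v_j\cdot x|\le w\text{ for all }j\}$, with any $T,w$ and at most $m$ vectors $v_j$,*
$$|\hat{\mathbb P}(E)-\mathbb P(E)|\le\nu,\qquad\big\|(\hat{\mathbb E}-\mathbb E)[1_Exx^\top]\big\|_{\rm op}\le C\sqrt\nu .$$
2. *Every empirical covariance of the form (2) or (3) is within $6b^2\nu$ of its population value.*

From now on we assume these conclusions. We analyze one iteration, in which
$$f=(f^*-f_t)/\sigma\in\mathcal P_{2r},\qquad\|f\|\le1,\qquad\|z-f\|\le\nu.\tag{5}$$
Let $Z$ and $F=f^\flat$ be given by Lemma 5. Then $F(x)=f(x)$ almost surely, $\|F\|_c\le C_0$, and $F=F\circ\Pi_F$ for a projection $\Pi_F$ of rank at most $R$.

The parameters are chosen in the following order:

- $\epsilon_0\le1/(2\sqrt R)$, in Lemma 10;
- $w,T,\omega,m$, in Lemmas 7 and 8;
- $\delta,\zeta,b$, in Lemmas 9 and 10;
- $n_0$ and $\nu$.

We take $\nu$ to be $\omega^2$ divided by a sufficiently large moderate number. The quantity $\log(1/\omega)$ will be moderate, and hence so is $\log(1/\nu)$.

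**Lemma 7 (Peeling).** *Let $w\ge1$, $\omega\le1/4$ and $T=C_0(1+8\sqrt R\,w)^q+1$. Step 1 stops after at most $m=\lceil cK^4\log^3(1/\omega)\rceil$ rounds, each of expected time $O(nd\log d)$. The set $S=\{x:|v_j\cdot x|\le w\text{ for all }j\}$ satisfies*
$$\mathbb P\big(x\in S,\ |F(x)|>T+1\big)\le4\omega .$$

The number of slabs is only polylogarithmic in $1/\omega$, so $S$ can keep most of the mass while $\omega$ is extremely small. Suppose $F$ depended on a spread-out direction that the $v_j$ miss. A slight reweighting of each coordinate would then move $x$ far along this direction without leaving $S$, and would produce more large labels than Lemma 7 allows. Convex duality turns this argument into our main structural statement.

**Lemma 8 (Recorded directions plus a sparse part).** *The parameters of Lemma 7 can be chosen with $w$ and $\log(1/\omega)$ moderate so that the following holds. There are a set $J$ of moderate size, at most $R$ orthonormal vectors $g_k$, and vectors $u_k=\sum_jc_{kj}v_j$ and $u_k'\in\mathbb R^J$, with $\sum_j|c_{kj}|$ and $|u'_k|_1$ moderate, such that*
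$$A=\sum_kg_k(u_k+u_k')^\top$$
*satisfies $\|A\|_{\rm op}\le2$ and $\|F-F\circ A\|_c\le C\epsilon_0$.*

The set $J$ is unknown. Screening finds the part of it that matters.

**Lemma 9 (Screening).** *Use test (3), or use test (2) under $\tau$-moment invertibility. There are moderate $1/\delta$ and $b$ such that, for every sufficiently large moderate $1/\zeta$, the set $H$ of Step 2 has moderate size and*
$$\sum_{i\in J\setminus H}\|\partial_iF\|_c^2\le C\epsilon_0 .$$

It remains to find a hypothesis of rank $r$, so that the rank does not grow between iterations. This needs care, because $F$ and $f$ agree only where the coordinates in $Z$ lie in their supports, and screening can miss part of $Z$. Step 3 is there for this purpose.

**Lemma 10 (A proper hypothesis).** *For a suitable $\epsilon_0=1/C$ and moderate $1/\zeta$, the space $W(H)$ after Step 3 has moderate dimension, and the class searched in Step 4 contains a polynomial $g$ with $\|g-f^*\|\le\kappa\sigma/100$.*

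**Proof of Theorems 2 and 3.** Take $\Lambda\ge1/\nu$ large enough for Lemma 6 and for the time bounds below. We argue by induction on $t$. Suppose $\|f_t-f^*\|\le\sigma=2^{-t}$ and $\sigma/2\ge\Lambda\|\xi\|$. Then (5) holds.

The polynomial $g$ of Lemma 10 satisfies $\|y-g\|\le\kappa\sigma/50$. By Chebyshev's inequality and Lemma 6,
$$\hat{\mathbb P}(|y-g|>\sigma/8)\le\kappa/32+\nu\le\kappa/16 .$$
The class in Step 4 has moderately many parameters, so its error sets have moderate VC dimension (Appendix A). For a moderate $n_0$, with probability at least $1/2$ the drawn points estimate the $\hat{\mathbb P}$-probabilities of all these sets within $\kappa/16$. In that case the minimizer is accepted. So Step 4 ends after at most two trials in expectation.

By Lemma 6, any accepted $f_{t+1}$ satisfies
$$\mathbb P(|f_{t+1}-f^*|>\sigma/4)\le\kappa/4+\nu+\mathbb P(|\xi|>\sigma/8)\le\kappa/4+\nu+64\nu^2<\kappa .$$
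By (4), $\|f_{t+1}-f^*\|\le\sigma/2$. This completes the induction.

Up to moderate factors, Step 1 costs $nd\log d$, test (2) costs $nd$, test (3) costs $nd^q$, and the remaining projections and evaluations cost $nd$. The minimization in Step 4 enumerates the sign conditions of moderately many polynomials in moderately many variables. Its cost is exponential in a moderate number (Appendix A). ∎

## 5 Conclusion

Under regular sub-gaussian product distributions, low-rank polynomials can be learned in polynomial time from linearly many samples. More than $2q$ support points per coordinate make the time nearly quadratic in $d$. Two quantitative questions remain. When the coordinates take $s\le2q$ values, Proposition 4 gives an exponent of about $q/s$, while Theorem 3 gives $q+1$. We also have not optimized the dependence of $\Lambda$ on $r$ and $q$.

## A Preliminary

**Growth.** For a unit vector $v$, the variable $v\cdot x$ is $cK$-sub-gaussian. Hence $|\Pi x|$ has $L^j$ norm at most $cK\sqrt{kj}$ for a projection $\Pi$ of rank $k$ and $j\ge2$. If $g=g\circ\Pi$ has degree at most $q$, Taylor's formula gives
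$$|g(x)|,\ |\nabla g(x)|\le\|g\|_c(1+|\Pi x|)^q,\qquad\text{so}\qquad\|g\|_8\le C\|g\|_c\ \text{ when }k\le C.\tag{6}$$

**Composition.** We have $\nabla^l(g\circ A)(0)=(A^\top)^{\otimes l}\nabla^lg(0)$. So composing with a contraction does not increase $\|\cdot\|_c$, and
$$\|g\circ A-g\circ A'\|_c\le q3^q\|A-A'\|_{\rm op}\|g\|_c\qquad\text{if }\|A\|_{\rm op},\|A'\|_{\rm op}\le3.\tag{7}$$
Define the positive semidefinite matrix $\Gamma_g$ by $\theta^\top\Gamma_g\theta=\|\theta\cdot\nabla g\|_c^2$. Its rank is at most that of $g$. For a projection $\Pi$, the operator $I-\Pi^{\otimes l}$ is dominated by the sum of the $l$ operators that apply $I-\Pi$ to one tensor slot. Therefore
$$\|g-g\circ\Pi\|_c^2\le q\operatorname{tr}\big((I-\Pi)\Gamma_g\big).\tag{8}$$

**Efron–Stein decomposition.** The $L_i$ are commuting orthogonal projections in $L^2$. Any product of $q+1$ distinct ones annihilates the polynomials of degree at most $q$. On these polynomials, every sum of distinct $L_i$ therefore has norm at most $q$.

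**Cited results.** We use the following standard facts.

- A class of sets defined by one Boolean formula in $s$ polynomial inequalities of degree $D$, with $k$ real parameters, has VC dimension at most $2k\log_2(8eDs)$ (Goldberg and Jerrum, 1995).
- For a class of VC dimension $k$, with probability $1-\eta$ all empirical probabilities are within $\nu$ of the true ones once $n\ge c(k+\log(2/\eta))/\nu^2$. Likewise $\|\hat{\mathbb E}xx^\top-I\|_{\rm op}\le\nu$ once $n\ge cK^4(d+\log(2/\eta))/\nu^2$ (Vershynin, 2018).
- For $s$ polynomials of degree $D$ in $k$ variables, a point in every realizable sign condition can be found with $(sD)^{O(k)}$ operations (Basu et al., 2006, Chapter 13).
- For a positive semidefinite $d\times d$ matrix, $O(\log d)$ steps of the power method from a random start reach half the top eigenvalue with probability at least $1/2$.

## B Proof of Lemma 5

**Choice of $Z$.** The operators $\partial_i$ act on $\mathcal V$ and commute, and any product of $q+1$ of them is zero. Define the formal series
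$$\psi_i(t)=\frac{\mathbb E[x_ie^{tx_i}]}{\mathbb E[e^{tx_i}]}=t+O(t^2),$$
and put $\Delta_i=\psi_i(\partial_i)$. Comparing coefficients in $\mathbb E[x_ie^{tx_i}]=\psi_i(t)\,\mathbb E[e^{tx_i}]$ shows that
$$\mathbb E_i[x_ig]=\mathbb E_i[\Delta_ig]\qquad\text{for every polynomial }g.\tag{9}$$

The $\Delta_i$ lie in the space of operators on $\mathcal V$, whose dimension is $N=(\dim\mathcal V)^2\le C$. We choose disjoint index sets $B_1,\dots,B_{2q}$ in turn. Among the indices not yet used, let $B_l$ index a basis of maximum volume for the span of their operators. This is a barycentric spanner (Awerbuch and Kleinberg, 2008), and it is empty if the span is zero.

Put $Z=\bigcup_lB_l$, so that $|Z|\le2qN$. By Cramer's rule, for every $i\notin Z$ and every $l$, the operator $\Delta_i$ is a combination of $\{\Delta_j:j\in B_l\}$ with coefficients in $[-1,1]$.

**The map.** Let $\varphi_{i,a}$, for $a\le\min(q,s_i-1)$, be the orthonormal polynomials of $x_i$. By regularity their coefficient vectors have length at most $\tau^{-1/2}$. For multi-indices $\gamma$ on $Z$ with $|\gamma|\le q$ and $\gamma_i<s_i$, put
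$$\varphi_\gamma=\prod_{i\in Z}\varphi_{i,\gamma_i}(x_i),\qquad f_\gamma=\mathbb E_Z[\varphi_\gamma f],\qquad f^\flat=\sum_\gamma\varphi_\gamma f_\gamma ,$$
where $\mathbb E_Z$ averages over the coordinates in $Z$. Each $f_\gamma$ is a polynomial in the other coordinates. It has degree at most $q-|\gamma|$, and it depends only on the restrictions to those coordinates of the linear forms in $V$.

For fixed values of the other coordinates, $f^\flat$ is the orthogonal expansion of $f$ in $x_Z$. This gives part 1, and part 2 is immediate. If every $s_i>q$, part 1 forces $f^\flat=f$ as polynomials, so the last assertion will follow from parts 3 and 4.

**Part 3.** Fix $\gamma$. For a multi-index $\alpha$, let $\lambda(\alpha)=\mathbb E[\varphi_\gamma\Delta^\alpha f]$. We regard sets as multi-indices with entries in $\{0,1\}$. If a set $X$ is disjoint from $\operatorname{supp}\gamma$, then (9) gives $\lambda(X)=\mathbb E[\varphi_\gamma x^Xf]$. The functions $\varphi_\gamma x^X$ are orthonormal, so
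$$\sum_{X:\,X\cap\operatorname{supp}\gamma=\emptyset}\lambda(X)^2\le\|f\|^2.\tag{10}$$

Now let $\alpha$ be supported outside $Z$, with $|\alpha|\le q$. At least $q$ of the sets $B_l$ miss $\operatorname{supp}\gamma$. In $\Delta^\alpha$, keep one factor for each index in $\operatorname{supp}\alpha$, and expand each remaining factor in a different one of these sets. This writes $\lambda(\alpha)$ as a combination, with coefficients in $[-1,1]$, of at most $N^q$ distinct terms $\lambda(X)$ from (10). Each of them has $X\setminus Z=\operatorname{supp}\alpha$. At most $q^q$ multi-indices share a support. By Cauchy–Schwarz,
$$\sum_\alpha\lambda(\alpha)^2\le(qN)^q\|f\|^2 .$$

Next, $\partial_i=\psi_i^{-1}(\Delta_i)$. The inverse series has no constant term, and its first $q$ coefficients are at most $C$ in absolute value. So $\partial^\alpha$ is a combination, with coefficients at most $C$, of operators $\Delta^{\alpha'}$ that have the same support as $\alpha$ and $|\alpha'|\le q$. Since $\mathbb E[\varphi_\gamma\partial^\alpha f]=\mathbb E[\partial^\alpha f_\gamma]$, we obtain
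$$\|\mathbb E\nabla^lf_\gamma\|_F\le C\|f\|\qquad(0\le l\le q).$$

Write $f_\gamma=f_\gamma\circ\Pi$ with $\Pi$ of rank at most $2r$. Taylor's formula gives
$$\mathbb E\nabla^lf_\gamma=\nabla^lf_\gamma(0)+\sum_{k\ge1}\frac1{k!}\nabla^{l+k}f_\gamma(0)\big[\mathbb E(\Pi x)^{\otimes k}\big].$$
Here $\|\mathbb E(\Pi x)^{\otimes k}\|_F\le\mathbb E|\Pi x|^k\le C$ for $k\le q$. Downward induction on $l$ yields $\|f_\gamma\|_c\le C\|f\|$.

Up to factors depending on $q$, the norm $\|\cdot\|_c$ is the Euclidean norm of the monomial coefficients. That norm is multiplicative for polynomials in disjoint variables. There are at most $(|Z|+1)^q$ indices $\gamma$, so part 3 follows.

**Part 4.** If $i\in Z$, only the terms with $\gamma_i\ge1$ contribute to $\partial_i(f^\flat)$. For these, $f$ may be replaced by $L_if$ in (10), so $\|f_\gamma\|_c\le C\|L_if\|$.

If $i\notin Z$, restrict the argument to multi-indices with $\alpha_i\ge1$. Only sets $X\ni i$ then occur, and again $f$ may be replaced by $L_if$ in (10). This bounds $\|\mathbb E\nabla^l\partial_if_\gamma\|_F$, and the same induction gives $\|\partial_if_\gamma\|_c\le C\|L_if\|$.

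In both cases we finish by summing over $\gamma$. ∎

## C Proof of Lemma 6

Consider the following functions of $(x,y)$:

- $1_E$, $\ \min((v\cdot x)^2,b')$, and their product;
- the clipped variables in (2) and (3), and the products of the two variables in each test.

Treat all linear forms, all thresholds, $1/\sigma$, and the parameters of $g$ as free parameters. The superlevel sets of these functions are described by $O_q(1)$ Boolean formulas. Each formula has $O(m)$ polynomial inequalities of degree $O(q)$, and the number of parameters is $d$ times a moderate number. So the VC dimension is $d$ times a moderate number.

With probability at least $1-\eta$, all these sets therefore have empirical probability within $\nu$ of the truth, and $\|\hat{\mathbb E}xx^\top-I\|_{\rm op}\le\nu$. Integrating over levels, a listed function with range of length $\ell$ has empirical mean within $\ell\nu$ of its expectation. This proves part 2 and the first bound in part 1.

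For the matrix bound, fix a unit vector $v$ and take $b'=\nu^{-1/2}$. The function $1_E\min((v\cdot x)^2,b')$ deviates by at most $\sqrt\nu$. The excess $X=((v\cdot x)^2-b')_+$ has $\mathbb EX\le\mathbb E(v\cdot x)^4/b'\le C\sqrt\nu$. Writing $X=(v\cdot x)^2-\min((v\cdot x)^2,b')$ gives $\hat{\mathbb E}X\le\mathbb EX+\nu+\sqrt\nu$. Since $0\le1_EX\le X$, the claim follows. ∎

## D Proof of Lemma 7

Suppose the loop continues with an event $E$ defined by at most $m$ slabs. Let $\pi=\mathbb P(E)$ and $\Sigma=\mathbb E[1_Exx^\top]$, with empirical versions $\hat\pi$ and $\hat\Sigma$. Lemma 6 and the choice of $\nu$ give
$$\pi\ge\omega,\qquad\pi/2\le\hat\pi\le2\pi,\qquad\|\hat\Sigma-\Sigma\|_{\rm op}\le\pi .$$

By (5), $\mathbb P(|z-F|>1)\le\nu^2\le\pi/2$. On the rest of $E$ we have $|F|>T-1$, so (6) forces $|\Pi_Fx|>8\sqrt R\,w$. Hence
$$\|\Sigma\|_{\rm op}\ge\operatorname{tr}(\Pi_F\Sigma)/R\ge32w^2\pi ,$$
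and $\|\hat\Sigma\|_{\rm op}\ge12w^2\hat\pi$. The power method, restarted until it succeeds, therefore finds the required $v$ in expected time $O(nd\log d)$.

Any such $v$ has $\mathbb E[(v\cdot x)^2\mid E]\ge3w^2-1\ge2w^2$. Integrating the sub-gaussian tail bound gives $\mathbb E[(v\cdot x)^4\mid E]\le cK^4\log^2(1/\omega)$. By Cauchy–Schwarz,
$$1\le w^4\le\mathbb E\big[(v\cdot x)^21_{|v\cdot x|>w}\mid E\big]^2\le cK^4\log^2(1/\omega)\;\mathbb P(|v\cdot x|>w\mid E).$$
So each round removes at least a fraction $1/(cK^4\log^2(1/\omega))$ of the mass of $E$. The loop continues only while $\pi\ge\omega$, so it stops within $m$ rounds.

When it stops, $\mathbb P(E)\le3\omega$. Adding $\mathbb P(|z-F|>1)\le\omega$ proves the last claim. ∎

## E Proof of Lemma 8

**Parameters.** Let $T_1=C(T+2)$, where $C$ is the constant that appears in (11) below. Put
$$B=T_1/\epsilon_0^2,\qquad\omega=(\kappa/16)^2\exp(-9K^4B^2).$$
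The number $m$ in Lemma 7 is then at most $w^{6q}$ times a moderate number that does not depend on $w$. For any $m$ unit vectors,
$$\mathbb P\big(\max_j|v_j\cdot x|>w/2\big)\le2m\exp\big(-w^2/(cK^2)\big).$$
We fix a moderate $w\ge1$ for which the right side is at most $\kappa/8$. Then we set
$$G=C_0\big(2+B+\sqrt{8R/\kappa}\big)^q,\qquad\beta=\frac{\kappa}{48K^2(16m+RG^2)},$$
and define the symmetric convex set
$$\Theta=\Big\{\theta:\ \theta_i=0\text{ for }i\in Z,\quad\max_j|v_j\cdot\theta|\le\tfrac14,\quad|\theta|_\infty\le\beta,\quad|\theta|\le B\Big\}.$$

**Simulating a shift.** Fix $\theta\in\Theta$, and let
$$\chi_i(t)=\frac{\operatorname{sign}t-\mathbb E\operatorname{sign}x_i}{\mathbb E|x_i|}.$$
Then $\mathbb E\chi_i(x_i)=0$ and $\mathbb E[x_i\chi_i(x_i)]=1$. Also $|\chi_i|\le3K^2$, because $\mathbb E|x_i|\ge(\mathbb Ex_i^4)^{-1/2}$ and $\mathbb Ex_i^4\le2K^4$.

Let $x_i'$ have density $1+\theta_i\chi_i\ge0$ with respect to the law of $x_i$. Couple $x_i$ and $x_i'$ maximally, independently over $i$. Then $\mathbb Ex'=\theta$, and the density of $x'$ with respect to the law of $x$ has second moment at most $\exp(9K^4B^2)$.

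On the event $x_i\ne x_i'$, the laws of the two variables have as densities the negative and positive parts of $\theta_i\chi_i$. Hence
$$\mathbb E(x_i'-x_i)^2\le2\,\mathbb E\big[x_i^2|\theta_i\chi_i(x_i)|\big]\le6K^2\beta .$$
So $e=x'-x-\theta$ has independent centered coordinates, each of variance at most $6K^2\beta$.

Each of the following events has probability at most $\kappa/8$.

- $x'\in S$ and $|F(x')|>T+1$. By Lemma 7 and Cauchy–Schwarz, its probability is at most $2\sqrt\omega\exp(9K^4B^2/2)=\kappa/8$.
- $\max_j|v_j\cdot x|>w/2$, by the choice of $w$.
- $|\Pi_Fx|>\sqrt{8R/\kappa}$, by Markov's inequality.
- $\max_j|v_j\cdot e|>1/4$ or $|\Pi_Fe|>1/G$, by Chebyshev's inequality and the choice of $\beta$.

Suppose none of them occurs. Then $|v_j\cdot x'|\le w/2+1/2\le w$ for all $j$, so $x'\in S$ and $|F(x')|\le T+1$. By (6), $|\nabla F|\le G$ on the segment from $x+\theta$ to $x'$. The gradient lies in the range of $\Pi_F$, so $|F(x+\theta)|\le T+2$.

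Since $\theta$ vanishes on $Z$, we have $F(x+\theta)=f(x+\theta)$ almost surely. Thus the polynomial $f(\cdot+\theta)\in\mathcal P_{2r}$ exceeds $T+2$ in absolute value with probability at most $\kappa/2$. By (4), $\|f(\cdot+\theta)\|\le2(T+2)$.

Apply this to $t\theta$ for $t=0,1/q,\dots,1$. Lagrange interpolation in $t$ gives $\|\theta\cdot\nabla f\|\le O_q(T+2)$. Parts 2 and 3 of Lemma 5 now give
$$\|\theta\cdot\nabla F\|_c\le C(T+2)=T_1\qquad\text{for all }\theta\in\Theta.\tag{11}$$

**Duality.** Let the $g_k$ be orthonormal eigenvectors of $\Gamma_F$ for the eigenvalues above $\epsilon_0^2$, and let $\Pi_+$ project onto their span. By (8),
$$\|F-F\circ\Pi_+\|_c\le\sqrt{qR}\,\epsilon_0 .$$
By (11), $|g_k\cdot\theta|\le T_2:=T_1/\epsilon_0$ for all $\theta\in\Theta$.

By the bipolar theorem, the polar of $\Theta$ is contained in the sum of four closed convex sets: $\mathbb R^Z$, the convex hull of $0$ and the vectors $\pm4v_j$, the $\ell_1$ ball of radius $1/\beta$, and the $\ell_2$ ball of radius $1/B$. Therefore
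$$g_k=a_k+u_k+a_k'+a_k'',$$
where
$$a_k\in\mathbb R^Z,\qquad u_k=\sum_jc_{kj}v_j,\qquad\sum_j|c_{kj}|\le4T_2,\qquad|a_k'|_1\le T_2/\beta,\qquad|a_k''|\le\epsilon_0 .$$

At most $(T_2/(\beta\epsilon_0))^2$ entries of $a_k'$ exceed $\epsilon_0^2\beta/T_2$ in absolute value. The other entries form a vector of length at most $\epsilon_0$. Let $u_k'$ be $a_k$ plus the large entries of $a_k'$, and let $J$ be the union of the supports of the $u_k'$.

Then $|g_k-u_k-u_k'|\le2\epsilon_0$. In particular $|u_k'|\le2+4T_2$, so $|J|$ and $|u_k'|_1$ are moderate. Finally, $\|A-\Pi_+\|_{\rm op}\le2\sqrt R\,\epsilon_0\le1$, and (7) completes the proof. ∎

## F Proof of Lemma 9

**Clipping.** Let $(Y,Y_0)$ be $(z^2,f^2)$ for test (2) and $(zM,fM)$ for test (3). Then $\mathbb E|Y-Y_0|\le C\nu$ and $\|Y_0\|_4\le C$. It follows that
$$\|[Y]_b-[Y_0]_b\|^2\le2b\,\mathbb E|Y-Y_0|\le Cb\nu,\qquad\|[Y_0]_b-Y_0\|\le\|Y_0^2\|/b\le C/b .$$
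Similarly $\|[x_i^a]_b-x_i^a\|\le C/b$. Take $b=C/\delta$. By Lemma 6 and the choice of $\nu$, every empirical covariance is within $\delta/4$ of $\mathrm{Cov}(Y_0,x_i^a)$.

Call $i$ *light* if $|v_{j,i}|\le\zeta$ for all $j$. At most $m/\zeta^2$ coordinates are not light. A light $i\in H$ has some true covariance above $\delta/4$ in absolute value. Every $i\notin H$ is light, and all its true covariances are at most $\delta$ in absolute value.

**Test (2).** Here $F=f$. The variables $x_i^a$ are independent over $i$, so Bessel's inequality gives $\sum_i\mathrm{Cov}(f^2,x_i^a)^2\le C$. Hence $H$ has moderate size.

Fix $i\notin H$. Write $f=\sum_{a\le q}x_i^aG_a$, where the $G_a$ do not depend on $x_i$, and put
$$P(t)=\Big\|\sum_at^aG_a\Big\|^2 .$$
This is a polynomial of degree at most $2q$, and $P(x_i)=\mathbb E[f^2\mid x_i]$. The moment matrix of order $2q$ maps the coefficient vector of $P-\mathbb Ef^2$ to the vector $(\mathrm{Cov}(f^2,x_i^a))_{0\le a\le2q}$. By moment invertibility, the coefficient vector has length at most $\sqrt{2q}\,\delta/\tau$.

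Consequently $P(t)\le C$ on the whole interval $|t|\le t_0:=\delta^{-1/(2q)}$, whether or not $t$ lies in the support. Interpolating $\sum_at^aG_a$ at $q+1$ equally spaced points of this interval gives $\|G_a\|\le Ct_0^{-a}$. Thus $\|\partial_if\|\le C/t_0$, and part 3 of Lemma 5 gives
$$\|\partial_iF\|_c\le C\delta^{1/(2q)} .$$
It suffices to take $\delta\le1$ so small that $|J|\delta^{1/q}\le\epsilon_0$, using the moderate bound on $|J|$.

**Test (3).** Let $i$ be light. Let $M$ be a product of at most $q$ factors, each a coordinate other than $x_i$ or a form $v_j\cdot x$. Let $M'$ be $M$ with $x_i$ set to zero inside the forms. Then $\|M-M'\|_4\le C\zeta$, and $L_i(x_i^aM')=(x_i^a-\mathbb Ex_i^a)M'$. For $\zeta$ small enough,
$$\big|\mathbb E[f\,L_i(x_i^aM)]-\mathrm{Cov}(fM,x_i^a)\big|\le C\zeta\le\delta/8\qquad(0\le a\le q).\tag{12}$$

A light $i\in H$ therefore has $\|L_if\|\ge\delta/C$. Since $\sum_i\|L_if\|^2\le q$, the set $H$ has moderate size.

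Now let $i\notin H$. Every monomial $N$ of degree at most $q$ in the coordinates and the forms $v_j\cdot x$ can be written as $x_i^aM$. Either $a=0$ and the covariance in (12) is zero, or $a\ge1$ and $M\in\mathcal M_i$. In both cases $|\mathbb E[fL_iN]|\le2\delta$.

By Lemma 8, $F\circ A$ is a combination of such monomials whose coefficients have $\ell_1$ norm at most a moderate number $D$. This number does not depend on $\delta$ or $\zeta$. Also $\|f-F\circ A\|\le C\epsilon_0$ by (6), because $F-F\circ A$ has rank at most $2R$. With $L=\sum_{i\in J\setminus H}L_i$,
$$\sum_{i\in J\setminus H}\|L_if\|^2=\mathbb E\big[(Lf)(f-F\circ A)\big]+\mathbb E\big[f\,L(F\circ A)\big]\le qC\epsilon_0+2\delta D|J| .$$
Take $\delta$ so small that the last term is at most $\epsilon_0$, and apply part 4 of Lemma 5. ∎

## G Proof of Lemma 10

Let $H_0$ be the set after Step 2, and let $H_{l+1}$ be obtained from $H_l$ by one round of Step 3. The algorithm uses $H_h$.

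The space $W(H_l)$ is the orthogonal sum of $\mathbb R^{H_l}$ and a space of dimension at most $m+r$. So each round adds at most $4h(m+r)$ coordinates, and $W(H_h)$ has moderate dimension.

**Removing the unknown coordinates.** Let $P$ be the projection that sets the coordinates in $J\setminus H_0$ to zero. By (8) and Lemma 9,
$$\|F-F\circ P\|_c\le C\sqrt{\epsilon_0}.$$
Put $A'=\sum_kg_k(u_k+Pu_k')^\top$. Its rows lie in $W(H_0)$. The coordinates outside $H_0$ are light, so for $\zeta$ small enough,
$$|(I-P)u_k|\le\zeta\sqrt{|J|}\sum_j|c_{kj}|\le\epsilon_0 .$$
Hence $\|A'-AP\|_{\rm op}\le\sqrt R\,\epsilon_0$. By Lemma 8 and (7), the polynomial $F_1=F-F\circ A'$ satisfies
$$\|F_1\|_c\le\|F-F\circ P\|_c+\|(F-F\circ A)\circ P\|_c+\|F\circ(AP)-F\circ A'\|_c\le C\sqrt{\epsilon_0}.$$
Its rank is at most $2R$.

**Staying in the supports.** Since $|Z|\le h$, there is $l\in\{0,\dots,h\}$ such that $H_{l+1}\setminus H_l$ misses $Z$. Let $Q$ project onto $W(H_l)$. Put $Z'=Z\setminus H_l$, and let $P'$ project onto $\mathbb R^{Z'}$.

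Every $i\in Z'$ has $|Qe_i|^2\le1/(4h)$, so $\|P'Q\|_{\rm op}\le1/2$. Hence $N=P'(I-Q)P'$ is at least $\frac34I$ on $\mathbb R^{Z'}$.

For each $i\in Z'$ choose a support point $x_i^\circ\in[-1,1]$, which exists because $\mathbb Ex_i^2=1$. These form a vector $x^\circ\in\mathbb R^{Z'}$. Define the affine map
$$\Phi(x)=Qx+(I-Q)N^{-1}(x^\circ-P'Qx),$$
where $N^{-1}$ is the inverse on $\mathbb R^{Z'}$. If $Z'$ is empty, then $\Phi=Q$. This map has the following properties.

- It depends only on $Qx$, and $Q\Phi(x)=Qx$.
- Its linear part has norm at most $2$, and its offset has length at most $2\sqrt h$.
- $\Phi(x)_i=x_i$ for $i\in H_l$, and $\Phi(x)_i=x_i^\circ$ for $i\in Z'$.

Let $g=f^*\circ\Phi$. By the first property, $g$ belongs to the class of Step 4. The same property gives $f_t(\Phi(x))=f_t(x)$ and $A'\Phi(x)=A'x$. By the third property, the coordinates of $\Phi(x)$ in $Z$ lie in their supports almost surely, so $f(\Phi(x))=F(\Phi(x))$. Therefore, almost surely,
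$$\frac{g(x)-f^*(x)}\sigma=F(\Phi(x))-F(x)=F_1(\Phi(x))-F_1(x).$$

By (6) and the second property, the right side has $L^2$ norm at most $C\|F_1\|_c\le C\sqrt{\epsilon_0}$. This $C$ does not depend on any tuning parameter. So a suitable $\epsilon_0=1/C$ makes the bound at most $\kappa/100$. ∎

## H Proof of Proposition 4

For each $i$, let $\rho_i$ be a complex polynomial of degree at most $s-1$ that maps the support of $x_i$ bijectively onto the $s$-th roots of unity. For a set $X$ of $k$ coordinates, put
$$\rho_X=\prod_{i\in X}\rho_i(x_i),\qquad f_X=\operatorname{Re}\rho_X\in\mathcal P_k .$$
The $f_X$ are orthogonal, with $1/2\le\|f_X\|^2\le1$. So any hypothesis is at distance less than $1/2$ from at most one of them.

For a query $\phi$ and an $s$-th root of unity $u$, expand
$$\phi(x,\operatorname{Re}u)=\sum_{j=0}^{s-1}\phi_j(x)u^j ,\qquad\sum_j|\phi_j(x)|^2\le1 .$$
For each $1\le j\le s-1$, the functions $\rho_X^j$ are orthonormal as $X$ varies. By Cauchy–Schwarz and Bessel's inequality,
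$$\sum_X\big|\mathbb E\phi(x,f_X(x))-\mathbb E\phi_0(x)\big|^2\le s .$$
Thus the answer $\mathbb E\phi_0$ is valid for all but $s/\varrho^2$ targets.

Let the oracle give this answer whenever it is valid, and fix the randomness of the algorithm. All but $Qs/\varrho^2$ targets then produce the same transcript and the same hypothesis. So the algorithm succeeds on at most $Qs/\varrho^2+1$ of the $\binom dk$ targets. Averaging over its randomness proves the claim. ∎
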